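# Convergence of Asymmetric Bargaining from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

AuxiNash (Shamsian et al., 2023) combines task gradients through an asymmetric bargaining game whose preferences change during training. Its convergence theorem has two parts: (i) a subsequence of the iterates tends to a Pareto stationary point, and (ii) every task loss tends to its value at that point. We give a short, self-contained proof of both. A task loss may increase, but its sum with the average loss falls by at least a fixed multiple of that task's squared utility. This inequality gives (ii) and drives all utilities to zero. Part (i) follows because a common descent direction at the limit would eventually beat the bargaining solution for every player. The proof needs no estimate on the bargaining weights, no singular values, and no measure of stationarity.

## 1. Introduction

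When a model is trained on a main task together with auxiliary tasks, each step must turn several gradients into one update. Shamsian et al. (2023) let the tasks bargain over this update, with bargaining powers that are learned along the way. Their main result, Theorem 5.4, gives a convergence guarantee that holds however these powers vary.

A proof has to deal with two difficulties. (1) The weights of the gradients are defined implicitly, and they blow up near a stationary point. The original proof follows this blow-up and transfers it to the smallest singular value of the Gram matrix. (2) The step size is an average over tasks, so a single loss can increase (Section 6). The original proof deduces convergence of the losses from continuity, which by itself gives convergence only along a subsequence.

Here we avoid the first difficulty by tracking the players' utilities instead of their weights. We remove the second by adding the average loss to each task loss. One inequality then serves both parts of the theorem.

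**Contributions:** (1) We prove the full theorem from one descent inequality and the Pareto optimality of the bargaining solution. (2) In doing so, we justify convergence of the losses along the whole sequence.

## 2. Related Work

**Bargaining over Gradients.** Navon et al. (2022) introduced the symmetric method, Nash-MTL, and the singular value argument. Their step size is a minimum over tasks, so every loss decreases. Shamsian et al. (2023) and Ban & Ji (2024) reuse that argument with averaged step sizes. It shows that the steps vanish, that the weights diverge, that the gradients stay bounded, and hence that the Gram matrix degenerates. We keep only its starting point: the two identities in Claim 4.1 and the standard smoothness estimate, all derived below.

**General Gradient Aggregation.** The closest work, and the simplest earlier route to stationarity that we know, is by Hu et al. (2026). They rescale a non-conflicting direction into the convex hull of the gradients, prove an alignment inequality, and sum it to bound a continuous measure of stationarity. With a suitable choice of alignment constants, their Theorems 1 and 2 cover the AuxiNash step. This gives part (i), with a rate and without linear independence. Neither theorem addresses the individual losses, so part (ii) would require a further argument. Our proof dispenses with the rescaling, the alignment constants and the stationarity measure, and obtains (ii) on the way to (i). Zhao (2026) proves a rate for weighted Nash directions, including inexact ones, using a different step that decreases every loss.

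**Descent Arguments.** The ingredients we use are classical. Correcting an almost decreasing sequence so that it decreases is the device behind the theorem of Robbins & Siegmund (1971). Mixing each objective with the others appears in the $\alpha$-dominance of Ikeda et al. (2001). Passing monotone values to an accumulation point and ruling out a descent direction there is the usual pattern in multi-objective descent (Fliege & Svaiter, 2000). Our contribution is to observe that the average loss is exactly the correction this step size needs, and that Pareto optimality of the bargain then finishes the proof.

## 3. Background

### 3.1. Pareto Stationarity

Let $\ell_1,\dots,\ell_K$ be losses on a domain $\Omega\subseteq\mathbb R^d$, with average $\mathcal L=\frac1K\sum_i\ell_i$. At a point $\theta$, write $g_i=\nabla\ell_i(\theta)$ and let $G$ be the matrix with columns $g_i$. The point is *Pareto stationary* if some convex combination of the $g_i$ is zero.

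### 3.2. Generalized Bargaining Game

The tasks choose a direction $v$ in the unit ball, and task $i$ receives utility $g_i^\top v$. A probability vector $p$ specifies their bargaining powers (Nash, 1953; Kalai, 1977). The *weighted Nash bargaining solution* used by AuxiNash is

$$
\Delta\theta=G\alpha,\qquad\text{where}\quad G^\top G\alpha=p/\alpha,\quad \alpha_i>0, \tag{1}
$$

with division taken entrywise. As in Shamsian et al. (2023), the algorithm halts if it reaches a Pareto stationary point, and the sequence of iterates is constant from then on.

## 4. Utilities of the Bargaining Solution

We need to know only that the solution has unit length, that no player loses from it, and that no alternative is better for everyone. The last property is the weak form of Nash's Pareto optimality axiom.

**Claim 4.1.** *Let $\Delta\theta$ satisfy (1), and put $u_i=g_i^\top\Delta\theta$. Then $u_i=p_i/\alpha_i\ge0$ and $\|\Delta\theta\|=1$. No unit vector $v$ satisfies $g_i^\top v>u_i$ for all $i$.*

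*Proof.* Row $i$ of (1) reads $u_i=p_i/\alpha_i$. Hence $\|\Delta\theta\|^2=\sum_i\alpha_iu_i=\sum_ip_i=1$. A vector $v$ as in the statement would give $\Delta\theta^\top v=\sum_i\alpha_ig_i^\top v>\sum_i\alpha_iu_i=1$, which is impossible for two unit vectors. ∎

## 5. Analysis

The assumptions and the theorem are those of Shamsian et al. (2023), with the same numbering. A superscript $(t)$ marks a quantity at step $t$.

**Assumption 5.1.** At each iterate, and at each subsequential limit of the iterates, either the point is Pareto stationary or the $K$ gradients are linearly independent.

**Assumption 5.2.** The domain $\Omega$ is open and convex. Each $\ell_i$ is differentiable, is bounded below, and has bounded sublevel sets.

**Assumption 5.3.** Each $\nabla\ell_i$ is $L$-Lipschitz.

**Theorem 5.4.** *Under Assumptions 5.1–5.3, let $p^{(1)},p^{(2)},\dots$ be arbitrary probability vectors. Consider the iterates*

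$$
\theta^{(t+1)}=\theta^{(t)}-\mu^{(t)}\Delta\theta^{(t)},\qquad
\mu^{(t)}=\frac1K\sum_{i=1}^K\frac{p_i^{(t)}}{L\alpha_i^{(t)}},
$$

*where $\Delta\theta^{(t)}$ and $\alpha^{(t)}$ satisfy (1) at $\theta^{(t)}$ with preferences $p^{(t)}$. Then a subsequence of $(\theta^{(t)})$ converges to a Pareto stationary point $\theta^*$. Moreover, $\ell_i(\theta^{(t)})\to\ell_i(\theta^*)$ along the whole sequence, for every $i$.*

The complete proof is in Appendix A. Its one estimate is that each step lowers $\ell_i+\mathcal L$ by at least $u_i^2/(KL)$.

## 6. Illustrative Example

The following example shows why the average loss is added. Take $K=d=2$ and $\ell_i(\theta)=\frac12\|\theta-c_i\|^2$ with $c_1=(1,0)$ and $c_2=(0,7)$, so that $L=1$. At $\theta=0$ with $p=(\frac12,\frac12)$,

$$
\alpha=\tfrac1{\sqrt2}\left(1,\tfrac17\right),\qquad
\Delta\theta=-\tfrac1{\sqrt2}(1,1),\qquad
u=\tfrac1{\sqrt2}(1,7),\qquad
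\mu=2\sqrt2 .
$$

The next iterate is $(2,2)$, and $\ell_1$ rises from $\frac12$ to $\frac52$. So the monotonicity used for Nash-MTL is not available. In contrast, $\ell_1+\mathcal L$ falls from $13$ to $11$, a drop of exactly $\mu u_1$.

## 7. Limitations

Like the original statement, Theorem 5.4 concerns exact gradients, exact solutions of (1), and a step size that depends on $L$. It does not assert that the iterates themselves converge, or that the limit is a good point for the main task.

## 8. Conclusion and Future Work

Both parts of the AuxiNash convergence theorem follow from the descent of $\ell_i+\mathcal L$. Once the step size is written in terms of utilities, the bargaining rule enters only through Claim 4.1, which explains why the preferences may change arbitrarily. It would be useful to know whether the same functions can control the individual losses under stochastic gradients.

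## A. Proofs

*Proof of Theorem 5.4.* If the algorithm halts, both conclusions are immediate, so assume that it does not.

Put $V_i=\ell_i+\mathcal L$. Fix a step $t$, and omit its superscript on $\mu$, $u_i$ and $\Delta\theta$. By Claim 4.1, $\Delta\theta$ is a unit vector and $L\mu=\frac1K\sum_ju_j$, with every $u_j\ge0$. Thus $\nabla V_i(\theta^{(t)})^\top\Delta\theta=u_i+L\mu$. Since $\nabla V_i$ is $2L$-Lipschitz, integrating along the step gives

$$
V_i(\theta^{(t)})-V_i(\theta^{(t+1)})\;\ge\;\int_0^\mu(u_i+L\mu-2Ls)\,ds\;=\;\mu u_i\;\ge\;\frac{u_i^2}{KL}. \tag{2}
$$

*The losses converge.* By (2), each sequence $V_i(\theta^{(t)})$ is non-increasing. The iterates therefore stay in the bounded set $\{\ell_1\le V_1(\theta^{(1)})-\inf\mathcal L\}$, and a subsequence converges to some $\theta^*$. A monotone sequence shares the limit of any subsequence, so $V_i(\theta^{(t)})\to V_i(\theta^*)$ along the whole sequence. The same then holds for $\ell_i=V_i-\frac1{2K}\sum_jV_j$.

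*The limit is stationary.* The left side of (2) now tends to zero, so $u_i^{(t)}\to0$ for every $i$. Suppose $\theta^*$ is not Pareto stationary. Its gradients are then linearly independent by Assumption 5.1, so some unit vector $v$ has $\nabla\ell_i(\theta^*)^\top v>0$ for all $i$. Far enough along the subsequence, $(g_i^{(t)})^\top v>u_i^{(t)}$ for all $i$. This contradicts Claim 4.1. ∎

## B. Remarks on the Assumptions

**The domain.** The statement presupposes that the iterates lie in $\Omega$, and convexity then places each step inside $\Omega$. Shamsian et al. (2023) treat sublevel sets as closed, which is automatic for $\Omega=\mathbb R^d$ and puts $\theta^*$ in $\Omega$. Without closedness, $\theta^*$ may be a boundary point. The gradients are Lipschitz and the losses are Lipschitz on bounded sets, so both extend continuously to $\overline\Omega$. With values at $\theta^*$ read in this way, the proof is unchanged.

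**Vanishing preferences.** The proof allows $p_i=0$. It also allows $\alpha_i=0$, provided (1) is read as $\alpha_iu_i=p_i$ with $\alpha_i,u_i\ge0$, and $p_i/\alpha_i$ in the step size is read as $u_i$.

**Linear independence.** Assumption 5.1 is used only to find $v$, by solving $\nabla\ell_i(\theta^*)^\top v=1$ for all $i$ and normalizing. As in Hu et al. (2026), it can be dropped. If $\theta^*$ is not Pareto stationary, the shortest vector $h$ in the convex hull of its gradients is nonzero. Minimality gives $h^\top(\nabla\ell_i(\theta^*)-h)\ge0$ for all $i$, so $v=h/\|h\|$ works. This is the classical common descent direction (Fliege & Svaiter, 2000; Désidéri, 2012).
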